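\documentclass{amsart}
\usepackage{amssymb,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathscr{D}}
\newcommand{\cT}{\mathscr{T}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hM}{\hat M}
\newcommand{\hN}{\hat N}
\newcommand{\hV}{\hat V}
\newcommand{\hx}{\hat x}
\newcommand{\hr}{\hat r}
\newcommand{\hf}{\hat f}
\newcommand{\hs}{\hat\sigma}
\newcommand{\tX}{\tilde X}
\newcommand{\tY}{\tilde Y}

\begin{document}

\title[Rolling of 2-dimensional against 3-dimensional manifolds]
{Local structure of the orbits for the rolling of $2$-dimensional against
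$3$-dimensional Riemannian manifolds: a short proof and two corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a Riemannian surface rolling without slipping or spinning against a
Riemannian $3$-manifold. A theorem of Mortada, Chitour, Kokkonen and Wehbe
describes the local orbits on which each of two curvature quantities vanishes
either identically or nowhere. We show by complete examples that two of its
assertions are false: a product decomposition for orbits of dimension $7$, and
the flatness of a fibre for orbits of dimension $5$. We give a short proof of all
the other assertions, with the localization made in both manifolds, and we find
the exact condition under which the product decomposition holds. The proof rests
on one transport operator and on a pair of closed conformal vector fields.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

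This article is about the rolling of a surface $(M,g)$ against a $3$-dimensional
Riemannian manifold $(\hM,\hat g)$. A state consists of two contact points and an
isometric injection between their tangent spaces. The states form an
$8$-dimensional manifold $Q$, on which the absence of slipping and spinning
defines a distribution of rank $2$. The controllability problem is to describe
its orbits in terms of the two metrics.

The rolling of two surfaces is treated in \cite{AS}. Intrinsic models in equal
dimensions were given in \cite{CK11,GGMS}, and the orbits in dimension three were
analysed in \cite{CK16}. The model for unequal dimensions is developed in
\cite{MKC}. For the pair $(2,3)$, Mortada, Chitour, Kokkonen and Wehbe
\cite[Theorem 4.2]{MCKW} describe the local orbits in four cases, according to
which components of the rolling curvature vanish. Their argument, the only one we
know of, takes about seventy pages and uses extensive tables of Lie brackets and
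connection coefficients.

That theorem cannot be proved exactly as stated. Its third case asserts that $M$
has non-zero curvature and that $\hM$ is locally a Riemannian product. Its fourth
case asserts that the fibre of a certain warped product is flat when the warping
function has no critical point. Both assertions fail (Examples \ref{ex:1} and
\ref{ex:2}). We prove everything else, localizing in $\hM$ as well as in $M$,
which is necessary (Remark \ref{re:compare}). We also show that the product
description holds precisely when one derivative of the curvature vanishes, and we
describe $\hM$ in the third case without this condition.

Two observations make the proof short. First, the tangent bundle of an orbit is
obtained by applying a single operator, the Killing transport of Kostant
\cite{Ko,FHO}, to a single curvature vector. Two applications suffice in almost
every case, and no table of brackets is needed. Second, in the fourth case, the
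five identities assumed in \cite{MCKW} say that the curvature vector, suitably
normalized, defines a closed conformal vector field on each manifold. The two
warped products and the relations between them can be read off from these fields.

From \cite{MCKW} we take the division into cases, the adapted frame $(\tX,\tY)$
and the idea of exploiting a simple eigenvalue of the curvature. Our examples use
invariants akin to those of its Sections 6.2 and 6.4. Lemma \ref{le:bracket} is a
form of the bracket formulas of \cite{CK11}, and Lemma \ref{le:warp} is classical
\cite{Br,Ta}. We prove both, and no result of \cite{MCKW} is used.

Section \ref{s:not} fixes the notations and Section \ref{s:roll} sets up the
control system. Theorem \ref{main} is stated in Section \ref{s:main} and proved
in Sections \ref{s:zero} and \ref{s:nonzero}. The Appendix contains the
counterexamples and the general description of the third case.

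\section{Notations}\label{s:not}

All data are smooth. The manifolds $M$ and $\hM$ are connected and oriented, and
need not be complete. We write $\ip{\cdot}{\cdot}$ for both metrics, and $\nabla$
for both Levi-Civita connections and their pull-backs. The Gaussian curvature of
$M$ is $K$, and $(X,Y)$ is a local oriented orthonormal frame of $M$. The map
$z\mapsto\ip bz a$ is written $a\otimes b$.

Using the cross product of $\hM$, define the symmetric endomorphism $\cR$ by
\[
\hat R(a,b)c=c\times\cR(a\times b).
\]
For a unit vector $z$, the sectional curvature of $z^\perp$ is $\ip{\cR z}z$. The
second Bianchi identity reads $\operatorname{div}\cR=0$.

The warped product $I\times_fN$ of an interval and a manifold $(N,h)$ carries the
metric $dr^2+f(r)^2h$, with $f>0$. It satisfies $\nabla(f\partial_r)=f'\,\id$. In
dimension $2$ its curvature is $-f''/f$. In dimension $3$, if $K^N$ is the
curvature of $h$, then \cite[Proposition 7.42]{ON}
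\begin{equation}\label{eq:warpcurv}
\cR\,\partial_r=\frac{K^N-f'^2}{f^2}\,\partial_r,\qquad
\cR=-\frac{f''}f\,\id\quad\text{on }\partial_r^\perp .
\end{equation}

\begin{lemma}\label{le:warp}
Let $\xi$ be a nowhere vanishing vector field on a Riemannian manifold, with
$\nabla\xi=\mu\,\id$ for some function $\mu$. Then the manifold is locally a
warped product $I\times_fN$, with $\xi=f\partial_r$ and $\mu=f'$.
\end{lemma}

\begin{proof}
Put $f=|\xi|$ and $n=\xi/f$. Then $\operatorname{grad}f=\mu n$ and
$\nabla n=(\mu/f)(\id-n\otimes n)$. The latter is symmetric, so locally
$n=\operatorname{grad}r$. Hence $f=f(r)$ and $\mu=f'$. The flow of $n$ puts the
metric in the form $dr^2+h_r$ with $\partial_rh_r=2(f'/f)h_r$, so $h_r=f^2h$.
\end{proof}

\section{Rolling Motion as a Control System}\label{s:roll}

\subsection{The State Space $Q$}
The points of $Q$ are the triples $q=(x,\hx;A)$, where $A:T_xM\to T_{\hx}\hM$ is
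a linear isometric injection. Let $\pi(q)=x$, $\hat\pi(q)=\hx$ and
$Z=AX\times AY$. We regard $A$ and $Z$ as sections of pulled-back bundles over
$Q$.

For $T\in T_qQ$, put $u=\pi_*T$ and $v=\hat\pi_*T$. Since $(AX,AY,Z)$ is an
orthonormal frame, there is a unique $w\in T_{\hx}\hM$, the angular velocity,
such that
\[
\nabla_TA=w\times A,\qquad \nabla_TZ=w\times Z .
\]
The map $T\mapsto(u,v,w)$ is a linear isomorphism, and we write $T=(u,v,w)$. A
vector $(0,v,w)$ is called \emph{vertical} and is abbreviated to $(v,w)$.

\subsection{Rolling Distribution and Orbits}
The \emph{rolling lift} of $u\in T_xM$ is $L_u=(u,Au,0)$. These vectors form the
\emph{rolling distribution} $\cD$. We put $D_u=\nabla_{L_u}$, so that $D_uA=0$
and $D_uZ=0$.

\begin{definition}
A \emph{rolling neighbourhood} of $q_0=(x_0,\hx_0;A_0)$ is the orbit $O$ through
$q_0$ of the restriction of $\cD$ to an open subset of $Q$. To \emph{shrink} $O$
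is to replace it by a suitable, arbitrarily small, connected open neighbourhood
of $q_0$ in $O$.
\end{definition}

We use the Orbit Theorem \cite{Su} in the following form: $O$ is a connected
immersed submanifold, and $TO$ is spanned by the images of $\cD$ under
compositions of local flows of the fields $L_u$, where $u$ is a vector field on
$M$. Whenever we shrink $O$, we shall have found that iterated brackets of
sections of $\cD$ span $TO$. By Chow's theorem, the shrunk set is then again a
rolling neighbourhood.

\subsection{Lie Brackets and Rolling Curvature}
Set
\[
S=\cR-K\,\id,\qquad W=SZ .
\]
The vector $W$ represents the rolling curvature. For a vertical field $(v,w)$,
define
\begin{equation}\label{eq:T}
\cT_u(v,w)=\big(D_uv+Au\times w,\ D_uw+\cR(Au\times v)\big).
\end{equation}
This is the Killing transport of $\hM$ in the direction $Au$. It is tensorial in
$u$ and obeys the Leibniz rule in $(v,w)$.

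\begin{lemma}\label{le:bracket}
For a vector field $u$ on $M$ and a vertical field $(v,w)$,
\[
[L_X,L_Y]=L_{[X,Y]}+(0,W),\qquad [L_u,(v,w)]=\cT_u(v,w).
\]
\end{lemma}

\begin{proof}
Let $T=(u,v,w)$, $T'=(u',v',w')$ and $[T,T']=(u'',v'',w'')$. The connections have
no torsion, so $u''=\nabla_Tu'-\nabla_{T'}u$ and $v''=\nabla_Tv'-\nabla_{T'}v$.
Substituting $\nabla_TA=w\times A$ in the identity
\[
(\nabla_T\nabla_{T'}-\nabla_{T'}\nabla_T-\nabla_{[T,T']})A
=\hat R(v,v')A-AR(u,u')
\]
gives
\[
w''=\nabla_Tw'-\nabla_{T'}w-w\times w'+\cR(v\times v')-K\,Au\times Au'.
\]
Both formulas are special cases. For the second, note that a vertical field $T'$
satisfies $\nabla_{T'}u=0$ and $\nabla_{T'}(Au)=w'\times Au$.
\end{proof}

Let $\cV$ be the bundle of vertical vectors tangent to $O$. Then
$TO=\cD\oplus\cV$, and $\dim O=2+\operatorname{rank}\cV$.

\begin{lemma}\label{le:min}
The bundle $\cV$ contains $(0,W)$ and is stable under every $\cT_u$. No proper
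subbundle of $\cV$ has both properties.
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{le:bracket}. If $\cV'\subset\cV$ has both
properties, then bracketing with $L_u$ preserves the sections of the bundle
$\cD\oplus\cV'$. The flows of the $L_u$ therefore preserve this bundle, and it
equals $TO$ by the Orbit Theorem.
\end{proof}

\section{Rolling of 2-dimensional against 3-dimensional manifolds}\label{s:main}

\subsection{Preliminaries}
The curvature quantities of \cite{MCKW} are, in our notation,
\begin{gather*}
\hs=\ip{\cR Z}Z,\qquad \beta=-\ip{(\nabla_Z\cR)Z}Z,\\
\Pi=\Pi_XX+\Pi_YY=-\ip{\cR Z}{AX}X-\ip{\cR Z}{AY}Y .
\end{gather*}
Thus
\begin{equation}\label{eq:W}
W=(\hs-K)Z-A\Pi .
\end{equation}
On the open subset of $Q$ where $\Pi\ne0$, put $\rho=|\Pi|$ and
\[
\tX=\Pi/\rho=\cos\phi\,X+\sin\phi\,Y,\qquad \tY=-\sin\phi\,X+\cos\phi\,Y .
\]
With $e_1=A\tX$ and $e_2=A\tY$, the frame $(e_1,e_2,Z)$ is oriented and
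orthonormal, and $\cR Z=\hs Z-\rho e_1$. Let $\nu=(0,e_1)$ be the rotation about
$e_1$; it is the field $\nu(\theta_{\tY}\otimes Z)$ of \cite{MCKW}. Where also
$\hs\ne K$, put
\[
\omega=\frac{\rho}{K-\hs},\qquad
G_u=\ip{D_u\tX}{\tY}=L_u\phi+\ip{\nabla_uX}Y,\qquad H_u=L_u\omega,
\]
and consider the five functions
\begin{equation}\label{eq:five}
G_{\tX},\qquad \omega G_{\tY}-H_{\tX},\qquad H_{\tY},\qquad
\omega\,\nu(\phi)-1,\qquad \nu(\omega).
\end{equation}

\subsection{Main Results}

\begin{theorem}\label{main}
Let $O$ be a rolling neighbourhood of $q_0$, and write $V=\pi(O)$ and
$\hV=\hat\pi(O)$. In each case below, the dimension statement holds for $O$
itself, and the other conclusions hold after shrinking $O$.
\begin{itemize}
\item[(i)] Let $\Pi=0$ and $\hs=K$ on $O$. Then $\dim O=2$, and $\pi|_O$ is a
diffeomorphism onto the open set $V$. The map $\Phi=\hat\pi\circ(\pi|_O)^{-1}$ is
an isometry onto an embedded totally geodesic surface $\hN$, with
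$\Phi_*|_{x_0}=A_0$ and $A_0T_{x_0}M=T_{\hx_0}\hN$.

\item[(ii)] Let $\Pi=0$ and $\hs\ne K$ everywhere on $O$. Then $\dim O=5$. The
map $\hat\pi|_O$ has constant rank $2$, and its image is an embedded totally
geodesic surface $\hN$ with $A_0T_{x_0}M=T_{\hx_0}\hN$. No local isometry from
$V$ to $\hN$ has differential $A_0$ at $x_0$.

\item[(iii)] Let $\Pi\ne0$ and $\hs=K$ everywhere on $O$. Then $\dim O=7$, the
curvature $K$ is constant on $V$, and $\hV$ is open. Moreover, the following are
equivalent:
\begin{itemize}
\item[(a)] $\beta$ vanishes on a neighbourhood of $q_0$ in $O$;
\item[(b)] after shrinking, $\hV$ is the Riemannian product $\hat I\times\hN$ of
an interval and a connected surface of constant curvature $K^{\hN}$.
\end{itemize}
When they hold, $\alpha_0=\ip Z{\partial_{\hr}}|_{q_0}$ satisfies
$0<|\alpha_0|<1$ and $\alpha_0^2K^{\hN}=K\ne0$. In particular, $A_0T_{x_0}M$ is
not tangent to $\hN$ and does not contain its normal.

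\item[(iv)] Let $\Pi\ne0$ and $\hs\ne K$ everywhere on $O$. If one of the
functions \eqref{eq:five} is non-zero at $q_0$, then $\dim O\ge6$. If they all
vanish on $O$, then:
\begin{enumerate}
\item $\dim O=5$ and $\hV$ is open;
\item $V=I\times_fN$ and $\hV=\hat I\times_{\hf}\hN$ are warped products with
connected fibres;
\item $\hf''(\hr)/\hf(\hr)=f''(r)/f(r)$ at every point of $O$, and $V$ is flat if
$\hf'$ is constant;
\item $A_0T_{x_0}M$ is not tangent to the fibre $\hN$ and does not contain its
normal;
\item $P_0=\ip{A_0\partial_r}{\partial_{\hr}}$ satisfies $0<|P_0|<1$, and near
$t=0$ there is a function $\hr(t)$ with $\hr(0)=\hr_0$, $\hr'(0)=P_0$,
$\hr'(t)\neq0$ and
\begin{gather*}
\frac{\hf(\hr(t))^2}{\hf(\hr_0)^2}-1
=P_0^2\Big(\frac{f(r_0+t)^2}{f(r_0)^2}-1\Big),\\
\hr'(t)^2+(1-P_0^2)\frac{\hf(\hr_0)^2}{\hf(\hr(t))^2}=1,
\end{gather*}
where $r_0$ and $\hr_0$ are the base coordinates of $x_0$ and $\hx_0$.
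\end{enumerate}
\end{itemize}
\end{theorem}

\begin{remark}\label{re:compare}
Theorem \ref{main} contains all of \cite[Theorem 4.2]{MCKW}, with the following
three changes, each of which is forced.
\begin{enumerate}
\item In (iii), \cite{MCKW} asserts (b) and its consequences without assuming
(a). Example \ref{ex:1} refutes this. Proposition \ref{pr:general} describes
$\hV$ without assuming (a).
\item In (iv), \cite{MCKW} also asserts that $\hN$ is flat if $\hf'$ never
vanishes. Example \ref{ex:2} refutes this. The relations in (5), stated there
under the same condition on $\hf'$, do not need it.
\item In \cite{MCKW} one restricts $\cD$ only to sets $\pi^{-1}(V)$. These orbits
are covered by our hypotheses, but they need not be small in $\hM$. For instance,
if an arbitrarily small spherical cap rolls against a flat $3$-torus along a
dense plane, then $\hV$ is that whole plane, which is not embedded. We therefore
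shrink inside $O$.
\end{enumerate}
\end{remark}

\section{Case $\Pi\equiv0$ on $O$}\label{s:zero}

\subsection{Subcase $\hs\equiv K$ on $O$}
Here $W=0$, so Lemma \ref{le:min} gives $TO=\cD$. After shrinking, $\pi|_O$ is a
diffeomorphism onto $V$, and $\Phi$ is an embedding with $\Phi_*=A$. Its unit
normal $Z$ is parallel because $D_uZ=0$. This proves (i).

\subsection{Subcase $\hs\ne K$ on $O$}
By \eqref{eq:W}, $\cV$ contains $(0,Z)$, and hence
$\cT_u(0,Z)=(Au\times Z,0)$. So it contains the bundle
\[
\{(v,w):v\perp Z,\ w\in\R Z\}.
\]
This bundle is stable under \eqref{eq:T}, because $Au\times v\in\R Z$ and
$\cR Z=\hs Z$. By Lemma \ref{le:min} it equals $\cV$, and $\dim O=5$.

It follows that $\hat\pi_*T_qO=Z^\perp=AT_xM$. After shrinking, $\hat\pi(O)$ is
an embedded surface $\hN$ with unit normal $Z$. It is totally geodesic, since
$\nabla_TZ=w\times Z=0$ for all $T\in TO$. Its curvature at $\hx_0$ is thus
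$\hs(q_0)\ne K(x_0)$, which excludes a local isometry sending $x_0$ to $\hx_0$.
This proves (ii).

\section{Case $\Pi\ne0$ on $O$}\label{s:nonzero}

The field $T=(0,W)$ is tangent to $O$. Its flow fixes $x$ and $\hx$, and moves
$Z$ with the non-zero velocity
\begin{equation}\label{eq:move}
\nabla_TZ=W\times Z=\rho e_2 .
\end{equation}

\begin{lemma}\label{le:rank}
Let $c=0$ or $c=K$. If $\cR e_2=ce_2$ on $O$, then $\cR-c\,\id$ has rank one on
$O$.
\end{lemma}

\begin{proof}
Differentiating along $T=(0,W)$ shows that the kernel contains $\nabla_Te_2$ as
well as $e_2$. These are independent, since $\ip{\nabla_Te_2}Z=-\rho$ by
\eqref{eq:move}. Finally $\cR\ne c\,\id$, because $\Pi\ne0$.
\end{proof}

\subsection{Subcase $\hs\equiv K$ on $O$}\label{ss:iii}
Differentiating $\ip{\cR Z}Z=K$ shows that every $(u,v,w)\in TO$ satisfies
\begin{equation}\label{eq:con}
\ip{(\nabla_v\cR)Z}Z-2\rho\ip w{e_2}=dK(u).
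\end{equation}
In particular, $(0,w)\in\cV$ implies $w\perp e_2$, and
$\operatorname{rank}\cV\le5$.

Since $W=-\rho e_1$, we have $(0,e_1)\in\cV$. Write $D_{\tY}e_1=ke_2$. Then $\cV$
also contains
\[
\cT_{\tY}(0,e_1)=(-Z,ke_2),\qquad
\cT_{\tY}(-Z,ke_2)=\big(0,\,D_{\tY}(ke_2)-\cR e_1\big).
\]
The vector $D_{\tY}(ke_2)-\cR e_1$ has $Z$-component $\rho\ne0$, and it has no
$e_2$-component by \eqref{eq:con}. Hence $(0,Z)\in\cV$, and then
$\cT_u(0,Z)=(Au\times Z,0)\in\cV$. We have found five independent sections,
\[
(0,e_1),\quad(0,Z),\quad(e_1,0),\quad(e_2,0),\quad(-Z,ke_2).
\]
So $\dim O=7$, the equation \eqref{eq:con} with $u=0$ defines $\cV$, and
$\hat\pi|_O$ is a submersion. In particular $\hV$ is open. Applying
\eqref{eq:con} to the tangent vectors $(0,Au,0)$ and $L_u$ gives
\begin{equation}\label{eq:perp}
\ip{(\nabla_v\cR)Z}Z=0\quad\text{for }v\perp Z,\qquad dK=0 .
\end{equation}
Thus $K$ is constant on the connected set $V$.

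If (b) holds, then $\nabla\cR=0$, which gives (a). Conversely, assume (a) and
shrink $O$ so that $\beta=0$ on it. By \eqref{eq:perp},
\begin{equation}\label{eq:all}
\ip{(\nabla_v\cR)Z}Z=0\quad\text{for all }v,
\end{equation}
so $\cV=\{(v,w):w\perp e_2\}$. As $\cT_u(v,0)=(D_uv,\cR(Au\times v))$ lies in
$\cV$ for all $u$ and $v$, we get $\cR e_2=0$. By Lemma \ref{le:rank}, near
$\hx_0$ we have $\cR=\kappa\,n\otimes n$ for a unit vector field $n$ and a
function $\kappa$. With $\alpha=\ip nZ$,
\[
K=\hs=\kappa\alpha^2,\qquad 0\neq\rho^2=\kappa^2\alpha^2(1-\alpha^2).
\]
Hence $K\ne0$ and $0<|\alpha|<1$.

Now \eqref{eq:all} says that the vector $d\kappa(v)\,n+2\kappa\nabla_vn$ is
orthogonal to $Z$. By \eqref{eq:move}, at a fixed $\hx$ the vector $Z$ describes
an arc of the circle $\ip nZ=\alpha$. This is not a great circle, so the arc
spans $T_{\hx}\hM$. Therefore $d\kappa=0$ and $\nabla n=0$. By Lemma
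\ref{le:warp} and \eqref{eq:warpcurv}, $\hM$ is near $\hx_0$ a product with
$\partial_{\hr}=n$ and $K^{\hN}=\kappa$. Since $\hat\pi|_O$ is a submersion, we
can shrink $O$ so that $\hV$ is exactly such a product. This proves (iii).

\subsection{Subcase $\hs\ne K$ on $O$}\label{ss:iv}
Put
\[
\eta=\omega\tX,\qquad \zeta=Z+A\eta .
\]
Then $\eta\ne0$, $\ip\zeta Z=1$ and $W=(\hs-K)\zeta$. We consider two conditions
on $O$:
\begin{itemize}
\item[(A)] there is a function $\mu$ on $O$ with $D_u\eta=\mu u$ for all $u$;
\item[(B)] the image of $S$ is the line $\R\zeta$.
\end{itemize}

\begin{lemma}\label{le:AB}
The functions \eqref{eq:five} vanish on $O$ if and only if \textup{(A)} and
\textup{(B)} hold.
\end{lemma}

\begin{proof}
Since $D_u\eta=H_u\tX+\omega G_u\tY$, the first three vanish exactly when (A)
holds. Next, $\nabla_\nu Z=-e_2$, $(\nabla_\nu A)\eta=0$ and
$\nu(\hs)=-2\ip{\cR Z}{e_2}=0$. Differentiating $SZ=(\hs-K)(Z+A\eta)$ along $\nu$
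in $Q$ therefore gives
\[
Se_2=(K-\hs)\big(\nu(\omega)\,e_1+(\omega\,\nu(\phi)-1)\,e_2\big).
\]
So the last two vanish exactly when $Se_2=0$. By Lemma \ref{le:rank}, this
identity on $O$ implies (B). The converse holds because $S$ is symmetric and
$e_2\perp\zeta$.
\end{proof}

The bundle $\cV$ contains
\[
E_0=(0,\zeta),\qquad E_u=\cT_uE_0=(Au\times\zeta,\,AD_u\eta).
\]
The map $u\mapsto Au\times\zeta$ is an isomorphism onto $\zeta^\perp$, so these
vectors span a subbundle $\cV_0\subset\cV$ of rank $3$. When (A) holds, we define
two $1$-forms on $O$ by
\[
\Theta(T)=\nabla_T\eta-\mu u,\qquad \vartheta(T)=T\mu+K\ip\eta u,
\qquad T=(u,v,w).
\]

\begin{lemma}\label{le:key}
Assume \textup{(A)} and \textup{(B)}. Then $\vartheta=0$ on $\cD$, and every
$T=(u,v,w)$ in $\cD\oplus\cV_0$ satisfies
\begin{equation}\label{eq:conf}
\nabla_T\eta=\mu u,\qquad\nabla_T\zeta=\mu v .
\end{equation}
\end{lemma}

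\begin{proof}
We have $\nabla_T\zeta=w\times\zeta+A\nabla_T\eta$. Each of the generators $L_u$,
$E_0$, $E_u$ satisfies $w\times\zeta=\mu(v-Au)$. Hence
\[
\nabla_T\zeta=\mu v+A\Theta(T)\qquad\text{on }\cD\oplus\cV_0,
\]
and \eqref{eq:conf} amounts to $\Theta=0$ there. By (A), $\Theta$ vanishes on
$\cD$.

By (B), $\zeta$ spans the simple eigenline of $\cR$, which depends only on $\hx$.
So if $T$ is a section of $\cD\oplus\cV_0$ with $v=0$, then
$\nabla_T\zeta=A\Theta(T)$ lies both in $\R\zeta$ and in $Z^\perp$, and is zero.
This applies to $E_0$ and to $L_{\tY}+E_{\tX}$, since $e_1\times\zeta=-e_2$. Thus
$\Theta(E_0)=\Theta(E_{\tX})=0$.

If two vector fields $T,T'$ on $O$ are annihilated by $\Theta$, the curvature
identity for $\eta$, with $R(u,u')\eta=K(\ip{u'}\eta u-\ip u\eta u')$, gives
\[
\Theta([T,T'])=\vartheta(T)u'-\vartheta(T')u .
\]
For $(T,T')=(L_X,L_Y)$ the bracket lies in $\cD\oplus\R E_0$, so $\vartheta=0$ on
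$\cD$. For $(T,T')=(L_u,E_0)$ we get $\Theta(E_u)=-\vartheta(E_0)u$. This
vanishes for $u=\tX$, hence for all $u$.
\end{proof}

\begin{proposition}\label{pr:dim}
We have $\dim O\ge5$, with equality if and only if \textup{(A)} and \textup{(B)}
hold.
\end{proposition}

\begin{proof}
By Lemma \ref{le:min}, $\dim O=5$ exactly when $\cV_0$ is stable, that is, when
every $\cT_{u'}E_u$ lies in $\cV_0$. We test this at a point, with $u$ a vector
field on $M$ such that $\nabla u=0$ at that point.

The first component of $\cT_{u'}E_u$ is $Au\times AD_{u'}\eta+Au'\times AD_u\eta$,
a multiple of $Z$. First components of vectors in $\cV_0$ are orthogonal to
$\zeta$, so stability forces this one to vanish. Taking $u'=u$, we see that
$D_u\eta$ is parallel to $u$ for every $u$, which is (A).

Assume now (A). Then
\[
\cT_{u'}E_u=\big(0,\ (L_{u'}\mu)Au+\cR(\ip\eta{u'}Au-\ip u{u'}\zeta)\big).
\]
This lies in $\cV_0$ exactly when its second component lies in $\R\zeta$. Since
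$\cR=S+K\,\id$ and $SZ\in\R\zeta$, the condition reads
\[
\vartheta(L_{u'})\,Au+SA\big(\ip\eta{u'}u-\ip u{u'}\eta\big)\in\R\zeta .
\]
It follows from (B), by Lemma \ref{le:key}. Conversely, suppose that it holds for
all $u,u'$. The choice $u=\eta$ gives $\vartheta=0$ on $\cD$. For $u=\tY$, the
argument of $SA$ runs over $T_xM$ as $u'$ varies, and (B) follows.
\end{proof}

Lemma \ref{le:AB} and Proposition \ref{pr:dim} give both dimension statements in
(iv). It remains to describe the metrics when $TO=\cD\oplus\cV_0$.

The map $\hat\pi|_O$ is a submersion, because the image of its differential
contains the two planes $Z^\perp$ and $\zeta^\perp$. So $\hV$ is open. By
\eqref{eq:conf}, $\eta$ is locally constant on the fibres of $\pi|_O$, and
$\zeta$ on those of $\hat\pi|_O$. Near $q_0$ they therefore come from vector
fields on $M$ and $\hM$, each with covariant derivative $\mu\,\id$. Lemma
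\ref{le:warp} yields warped product coordinates $(r,y)$ and $(\hr,\hat y)$ in
which
\[
\eta=f\partial_r,\qquad\zeta=\hf\partial_{\hr}.
\]
The generators of $TO$ satisfy $\ip\zeta v=\ip\eta u$. Hence, on $O$ near $q_0$,
\begin{equation}\label{eq:rel}
\hf(\hr)^2=1+f(r)^2,\qquad \hf'(\hr)=\mu=f'(r),\qquad \hf\,d\hr=f\,dr .
\end{equation}
The last equation shows that $\hr=\chi(r)$ on $O$, for a function $\chi$ with
$\chi'=f/(\hf\circ\chi)>0$.

The map $(r,y,\hat y)$ is a submersion on $O$, since $\cD$ projects onto $TM$ and
$\cV_0$ onto $\zeta^\perp$. Shrink $O$ so that its image is a box
$I\times N\times\hN$. Then $V=I\times_fN$ and $\hV=\chi(I)\times_{\hf}\hN$, which
is (2). Differentiating $\hf'\circ\chi=f'$ gives $\hf''/\hf=f''/f=-K$, which is
(3). Item (4) holds because $\ip Z{\partial_{\hr}}=1/\hf\in(0,1)$. Finally,
\[
P_0=\frac{\ip{A\eta}\zeta}{f\hf}\Big|_{q_0}=\frac{f(r_0)}{\hf(\hr_0)}\in(0,1),
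\qquad (1-P_0^2)\hf(\hr_0)^2=1 .
\]
With $\hr(t)=\chi(r_0+t)$, so that $\hr'=f/\hf$, both relations in (5) reduce to
the first equation of \eqref{eq:rel}. This completes the proof of Theorem
\ref{main}. \qed

\section{Appendix}

Nothing in this section is needed for the proof of Theorem \ref{main}.

\subsection{Counterexamples}
If $\hM=\hat I\times_{\hf}\hN$ and $\hat\xi=\hf\partial_{\hr}$, then
\[
L_u\ip{\hat\xi}Z=\hf'\ip{Au}Z=0 .
\]
So $\ip{\hat\xi}Z$ is constant on every orbit.

\begin{example}\label{ex:1}
Let $M$ be the Euclidean plane. Let $\hM=\R\times S^2$ carry the complete metric
\[
\hat g=\frac{1+t^2}{2+t^2}\,dt^2+(2+t^2)\,\hat h,
\]
where $\hat h$ is round of curvature $2$. This is a warped product with
$\hf=\sqrt{2+t^2}$ and $d\hf/d\hr=t/\sqrt{1+t^2}$. By \eqref{eq:warpcurv}, the
eigenvalues of $\cR$ are
\[
\frac1{1+t^2}\ \text{ on }\partial_{\hr},\qquad
-\frac1{(1+t^2)^2}\ \text{ on }\partial_{\hr}^\perp .
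\]
Choose $q_0$ with $\ip{\hat\xi}Z=1$. On its whole orbit
$\ip{\partial_{\hr}}Z^2=1/(2+t^2)$. So $Z$ is never an eigenvector, that is
$\Pi\ne0$, and
\[
\hs=\frac1{1+t^2}\cdot\frac1{2+t^2}
-\frac1{(1+t^2)^2}\cdot\frac{1+t^2}{2+t^2}=0=K .
\]
The hypotheses of (iii) hold, yet $K=0$. Moreover $\cR$ is invertible everywhere,
so no open subset of $\hM$ is the product of an interval and a surface.

Assuming $K\ne0$ does not help. Let the unit sphere roll against $S^1\times S^2$
with the metric $\frac{s-1}{4s}dt^2+s\,\hat h$, where $s=3+\sin t$ and $\hat h$
has curvature $8$. Here $\hf^2=s$ and $\hf'^2=5-s-3/(s-1)$. The two eigenvalues
are $1+3/(s-1)$ and $1-3/(s-1)^2$. The condition $\ip{\hat\xi}Z=1$ gives
$\Pi\ne0$ and $\hs=1=K$. The double eigenvalue vanishes on no open set, so again
$\hM$ is nowhere a product.
\end{example}

\begin{example}\label{ex:2}
Let $M=\R^2$, with position vector field $\xi$. Let $\hM=\R\times_{\hf}\hN$,
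where $\hN$ is the hyperbolic plane and $\hf(\hr)=\hr$ for $\hr\ge1$. Both
manifolds are complete. Choose $x_0\ne0$ and $q_0$ such that $\hr>1$ and
$\hat\xi=Z+A\xi$, and roll over a disc that avoids the origin.

As long as $\hr>1$, the vector $\hat\xi-Z-A\xi$ is parallel along rolling curves.
So it stays zero, and $\hr^2=1+|x|^2$ stays larger than $1$. By
\eqref{eq:warpcurv}, $S=-2\hr^{-4}\,\hat\xi\otimes\hat\xi$. Hence $\hs\ne K$,
$\Pi\ne0$, $\zeta=\hat\xi$ and $\eta=\xi$. Conditions (A) and (B) hold with
$\mu=1$, so the functions \eqref{eq:five} vanish on the orbit. However, $\hf'=1$
and the fibres are not flat. No other warped decomposition is available, since
the base direction must be the simple eigenline of $\cR$.
\end{example}

\begin{remark}
The two false assertions can be traced to two formulas in \cite{MCKW}. Lemma 7.7
there gives $-\beta/2$ as the derivative of $|\Pi|$ along $(\tX,0,0)$, and
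Proposition 6.2 deduces $\beta=0$ from it. That derivative is in fact always
zero, because $|\Pi|$ depends only on $Z$. In Lemma 6.21, the factor $\hf^{-2}$
of $K^{\hN}$ in \eqref{eq:warpcurv} is missing, and Proposition 6.22 deduces
flatness from this.
\end{remark}

\subsection{The geometry of $\hM$ in case (iii), and a converse}
When $K$ is constant, $S$ is a divergence-free field of endomorphisms on $\hM$.

\begin{proposition}\label{pr:general}
Under the hypotheses of Theorem \ref{main}\textup{(iii)}, one of the following
holds after shrinking $O$.
\begin{itemize}
\item[(1)] $S$ is invertible on $\hV$, and $\Lambda=|\det S|^{-2/5}S$ satisfies
$\nabla_v\Lambda=v\otimes\lambda+\lambda\otimes v$ for some vector field
$\lambda$.
\item[(2)] $S$ has rank $2$ on $\hV$, the metric is
$\hat g=d\hr^2+\hf(\hr,\hat y)^2\hat h$ with $\partial_{\hr}^2\hf+K\hf=0$, and
$Z\perp\partial_{\hr}$ at $q_0$.
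\end{itemize}
Conversely, suppose that $K$ is constant, that $\Pi\ne0$ and $\hs=K$ at $q_0$,
and that \textup{(1)} or \textup{(2)} holds near $\hx_0$. Then the hypotheses of
\textup{(iii)} hold on all small rolling neighbourhoods of $q_0$.
\end{proposition}

The equation in (1) is Sinjukov's equation for geodesically equivalent metrics;
see \cite{KM}. Example \ref{ex:1} is of this type, with
$\Lambda=\hat\xi\otimes\hat\xi-\id$ for its first metric.

\begin{proof}
Fix $\hx\in\hV$. By \eqref{eq:move}, $Z$ describes an arc of the cone
$\ip{Sz}z=0$ on which $SZ\ne0$. So $S$ is indefinite, of rank $2$ or $3$. Define
a quadratic map $F$ by $\ip{F(z)}v=\ip{(\nabla_vS)z}z$. By \eqref{eq:perp},
$F(Z)\in\R Z$ along the arc.

Suppose that $S$ is invertible at $\hx$. In suitable linear coordinates the
directions of the cone are parametrized by $z(t)=(1,t,t^2)$. The polynomial
identity $F(z(t))=p(t)z(t)$, where $p$ is the first coordinate of $F(z(t))$,
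holds on an interval and hence for all $t$. It forces $\deg p\le2$, so
$p(t)=\ip\ell{z(t)}$ for some vector $\ell$. Thus $F(z)-\ip\ell zz$ vanishes on
the cone, and equals $\ip{Sz}z\,a$ for some vector $a$. In other words,
\begin{equation}\label{eq:S}
\nabla_vS=\ip avS+\tfrac12(v\otimes\ell+\ell\otimes v).
\end{equation}
Now $\operatorname{div}S=0$ gives $Sa+2\ell=0$, and so
\[
\operatorname{grad}\log|\det S|=3a+S^{-1}\ell=\tfrac52a .
\]
With \eqref{eq:S}, this gives the equation in (1) wherever $\det S\ne0$.

For $v\perp z$, equation \eqref{eq:S} gives
$\ip av\ip{Sz}z=\ip{(\nabla_vS)z}z$. Near any point of $\hV$ we can use two
independent vector fields $z$ with $\ip{Sz}z\neq0$, and this bounds $a$. So
$\log|\det S|$ cannot tend to $-\infty$ at a point of $\hV$. As $\hV$ is
connected, $\det S$ vanishes either nowhere or identically.

In the second case the cone is a pair of planes, and $Z$ lies in exactly one of
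them. Near $q_0$ this plane is $n^\perp$, for a unit vector field $n$ on $\hM$.
Differentiating $\ip nZ=0$ along $\cD$ gives $\ip{\nabla_vn}Z=0$ for $v\perp Z$,
with $Z$ ranging over an arc of $n^\perp$. Taking $v=n$ and $v=n\times Z$, we get
$\nabla n=m(\id-n\otimes n)$ for a function $m$. As in Lemma \ref{le:warp},
$n=\partial_{\hr}$ and $\hat g=d\hr^2+\hf^2\hat h$, with
$\partial_{\hr}\log\hf=m$. The planes containing $n$ have curvature
$-\partial_{\hr}^2\hf/\hf$, and $Z^\perp$ is one of them. This gives (2).

For the converse, $L_u\ip{\Lambda Z}Z=0$ in case (1), and
$L_u\ip nZ=-m\ip{Au}n\ip nZ$ in case (2). So $\hs=K$ persists along rolling
curves, while $\Pi\ne0$ is an open condition.
\end{proof}

\end{document}
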